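# An Exact Penalty Method for the Stackelberg Problem with Convex Functions via Auxiliary Variables and Concave Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Every Stackelberg problem with convex functions in the class studied by Shimizu and Lu is shown to be equivalent to one concave program with an exact penalty factor. No calmness, error bound or smoothness is assumed. With $N$ upper-level and $n$ lower-level variables, the penalty uses $2(N+n)+1$ auxiliary variables. This number is optimal in the worst case among penalties that are differences of convex functions and do not depend on the upper-level objective. The general result is an existence theorem. For bounded problems with a Hölder error bound, an explicit penalty is given at the cost of more variables. For bounded problems with a strongly convex lower level and upper-level constraints on the leader's variable only, an explicit penalty with $2N+1$ auxiliary variables is given, and this number is again optimal.**

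## I. Introduction

In a Stackelberg game, a leader announces a decision and a follower answers with a decision that is optimal for the follower's own objective. The leader looks for the announcement whose outcome is best.

This leads to a two-level optimization problem, in which the solution set of the lower-level problem enters the constraints of the upper-level one. The feasible set is usually nonconvex, even when all functions are convex.

Shimizu and Lu [12] solved this problem globally by penalizing the gap between the lower-level objective and its optimal value. Each penalized problem is equivalent to a concave program, because the gap is d.c., that is, a difference of two finite convex functions. Their main theorem states that accumulation points of the penalized solutions are Stackelberg solutions as the penalty factor tends to infinity. They pointed out that it provides no exact penalty factor, and suggested seeking one.

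Several approaches to exactness have since been developed. The first keeps the gap as the penalty. Its local exactness is the partial calmness condition of Ye and Zhu [16], which is restrictive [9]. The second changes the penalty. Luo, Pang, Ralph, and Wu [8] used fractional powers of residuals for subanalytic problems, but such powers need not be locally Lipschitz, and so need not be d.c. Ye, Zhu, and Zhu [17] used parametric error bounds, and Zheng, Li, and Li [18] used the norm of the lower-level gradient under an error bound. The third stays within d.c. programming. Le Thi, Pham Dinh, and Ngai [7] obtained exact penalties for particular classes of d.c. constraints, while Ye, Yuan, Zeng, and Zhang [15] relaxed the gap constraint by a tolerance.

For an arbitrary closed set, the squared distance is d.c. [1], and the set has a description by d.c. constraints [13]. The squared distance is not an exact penalty, however. The distance itself is exact [3], but Pokorný and Zajíček [11] showed that the distance to a Lipschitz graph can be d.c. only if the graph is that of a d.c. function. Thus these results do not combine exactness with the d.c. property for all convex data.

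This paper obtains both properties by adding finitely many variables. First, Hölder functions on a cube are transformed into functions with Lipschitz gradients in a higher dimension. This gives a d.c. penalty with $2(N+n)+1$ auxiliary variables, exact for every factor above the Lipschitz constant of the upper-level objective (Theorem 1). A weight covers objectives that are not globally Lipschitz. Next, for three classes of bounded problems, we give penalties that are evaluated by at most four convex programs (Theorem 2). Finally, we prove that the number $2(N+n)+1$ cannot be reduced, even for infinitely differentiable convex constraint and lower-level functions (Theorem 3).

The transformation adapts the nested-cube constructions of Whitney [14] and Kaufman [6]. The lower bound uses Minty's change of variables [10] and a lemma of Ferry [4].

## II. Problem Formulation

For a parameter $x\in R^N$, the lower-level problem is

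$$\min_{y\in R^n} f(x,y)\quad\text{subj. to } g(x,y)\le 0. \tag{1}$$

Its optimal solution set is denoted by $P(x)$ and its optimal value by $w(x)$. The Stackelberg problem is

$$\min_{x,z} F(x,z)\quad\text{subj. to } G(x,z)\le 0,\quad z\in P(x). \tag{2}$$

Here $g$ and $G$ may be vector-valued. Put $d=N+n$ and $v=(x,z)$, and define

$$D=\{v \mid G(v)\le0,\ g(v)\le0\},\qquad \Omega=\{v\in D \mid f(v)=w(x)\}.$$

Then $\Omega$ is the feasible set of (2). Let $F^*=\inf_\Omega F$. All norms are Euclidean, and $a_+=\max\{a,0\}$.

We impose the following assumptions, which are implied by those of [12].

*Assumption 1:* The functions $f,g,G$ are finite and convex on $R^d$, the set $P(x)$ is nonempty for every $x$, and $\Omega$ is nonempty.

*Assumption 2:* The function $F$ is convex, or more generally d.c., on $R^d$, and $F^*>-\infty$.

Under Assumption 1, $w$ is finite and convex, hence continuous. Therefore $\Omega$ is closed.

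After its epigraph variable is eliminated, the auxiliary problem of [12] reads

$$\min_{v\in D}\ F(v)+s[f(v)-w(x)]. \tag{3}$$

We seek a replacement for (3) that is solved only once.

*Remark 1:* Like the penalty in (3), the new one should serve a whole class of objectives. Otherwise the question is trivial, since $(F^*-F)_++f-w$ is an exact d.c. penalty for the single objective $F$.

## III. Problem Transformation

Let $U=[0,1]^\nu$ and $0<\gamma\le1$. A map $h$ is $\gamma$-Hölder with constant $c$ if $|h(u)-h(u')|\le c|u-u'|^\gamma$ for all $u,u'$.

*Proposition 1:* Let $k>2\nu/\gamma$ be an integer. There are maps $u,u':R^k\to U$, $\theta:R^k\to[0,1]$, $\rho:R^k\to[0,\infty)$ and a constant $C_0$, depending only on $\nu,k,\gamma$, with the following properties.

1) If $h:U\to R$ is $\gamma$-Hölder with constant $c$, then

$$Th(\xi)=\theta(\xi)h(u(\xi))+[1-\theta(\xi)]h(u'(\xi)) \tag{4}$$

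has a $cC_0$-Lipschitz gradient. The function $\rho$ has a $C_0$-Lipschitz gradient.

2) $|u(\xi)-u'(\xi)|^\gamma\le\rho(\xi)$ for all $\xi$.

3) For each $\bar u\in U$ there is $\xi\in[0,1]^k$ with $u(\xi)=u'(\xi)=\bar u$ and $\rho(\xi)=0$.

*Proof:* Take a large integer $p$ and put $q=\lceil p^{\nu/k}\rceil$. Since $2\nu/k<\gamma$, we can arrange that

$$p^\nu\le q^k,\qquad (2q)^2\le p^\gamma. \tag{5}$$

*Construction of the Cubes:* Divide $U_\emptyset=U$ into $p^\nu$ equal cubes $U_i$. Divide $Q_\emptyset=[0,1]^k$ into $q^k$ equal cubes, called cells, and assign a different cell to each $i$. Let $Q_i$ be the closed cube concentric with this cell and having half its side. Repeat both operations inside every pair $(U_i,Q_i)$.

For each word $\alpha$ of length $j$ in the indices $i$, we obtain a cube $U_\alpha$ of side $p^{-j}$ and a cube $Q_\alpha$ of side $(2q)^{-j}$. Let $u_\alpha$ be the center of $U_\alpha$, and let $\alpha^-$ be $\alpha$ without its last letter. With $r_j=(\sqrt\nu\,p^{1-j})^\gamma$ for $j\ge0$, we have

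$$|u_\alpha-u_{\alpha^-}|^\gamma\le r_j,\qquad r_j(2q)^{2j}\le r_0\qquad(j\ge1). \tag{6}$$

Fix a $C^\infty$ function $\psi:R^k\to[0,1]$ that equals 1 on $[-1/2,1/2]^k$ and has support in $(-1,1)^k$. Translate and rescale it to a function $\psi_\alpha$ that equals 1 on $Q_\alpha$ and has support in the interior of the cell of $\alpha$. Define

$$Th=h(u_\emptyset)+\sum_{|\alpha|\ge1}[h(u_\alpha)-h(u_{\alpha^-})]\psi_\alpha, \tag{7a}$$

$$\rho=r_0+\sum_{|\alpha|\ge1}[r_{|\alpha|}-r_{|\alpha|-1}]\psi_\alpha. \tag{7b}$$

*Proof of (4), 2) and 3):* Fix $\xi$. At most one word of each length has $\psi_\alpha(\xi)>0$. For such a word, every nonempty proper prefix $\beta$ has $\psi_\beta(\xi)=1$. These words therefore form a chain, and the sums (7) telescope.

If the chain is empty, put $u=u'=u_\emptyset$ and $\theta=1$. Here $\rho=r_0$.

If the chain ends with a word $\alpha$ of length $j$, put $u=u_\alpha$, $u'=u_{\alpha^-}$ and $\theta=\psi_\alpha(\xi)$. Here $\rho=\theta r_j+(1-\theta)r_{j-1}\ge r_j$.

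If the chain is infinite, put $u=u'=\lim u_\alpha$ and $\theta=1$. Here $\rho=0$.

In each case (4) and 2) hold. Given $\bar u$, choose an infinite chain whose cubes $U_\alpha$ contain $\bar u$. The common point of the corresponding cubes $Q_\alpha$ satisfies 3).

*Proof of 1):* By (6), the terms of length $j$ in (7) have gradients of size $O((2q)^{-j})$, and their supports are disjoint. Hence both series and their gradients converge uniformly.

The Hessian of $\psi_\alpha$ vanishes outside $\operatorname{supp}\psi_\alpha\setminus\operatorname{int}Q_\alpha$. These sets are pairwise disjoint, also for words of different lengths. At each point, therefore, at most one term contributes to the Hessian of a partial sum. Put $C_0=p^\gamma r_0\max\|\nabla^2\psi\|$. By (6), the Hessians of the partial sums of (7a) and (7b) are bounded by $cC_0$ and $C_0$, respectively. Passing to the limit proves 1). ■

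The transformation produces a penalty as follows. For vector-valued maps, $T$ acts on each component.

*Proposition 2:* Let $\Gamma:U\to R^d$ and $\eta:U\to[0,\infty)$ be $\gamma$-Hölder with constant $c$, and suppose that $\operatorname{dist}(\Gamma(u),\Omega)\le\eta(u)$ on $U$. For an integer $k>2\nu/\gamma$, put

$$H(v,\xi)=|v-T\Gamma(\xi)|+T\eta(\xi)+c\rho(\xi). \tag{8}$$

Then the following statements hold.

1) $H(v,\xi)\ge\operatorname{dist}(v,\Omega)$ for all $(v,\xi)$.

2) If $\eta(\bar u)=0$, then $H(\Gamma(\bar u),\xi)=0$ for some $\xi\in[0,1]^k$.

3) $H(v,\xi)+K|\xi|^2$ is convex on $R^{d+k}$ for $K=3cC_0/2$.

*Proof:* The point $T\Gamma(\xi)$ lies on the segment joining $\Gamma(u(\xi))$ and $\Gamma(u'(\xi))$, whose length is at most $c\rho(\xi)$. Hence

$$\operatorname{dist}(T\Gamma(\xi),\Omega)\le c\rho(\xi)+\min\{\eta(u(\xi)),\eta(u'(\xi))\}\le c\rho(\xi)+T\eta(\xi).$$

This gives 1). Statement 2) follows from part 3) of Proposition 1. For 3), write

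$$H(v,\xi)=\max_{|e|\le1}\big\{\langle e,v\rangle+[-\langle e,T\Gamma(\xi)\rangle+T\eta(\xi)+c\rho(\xi)]\big\}.$$

Each bracket has a $3cC_0$-Lipschitz gradient, so it becomes convex when $K|\xi|^2$ is added. ■

## IV. Application of an Exact Penalty Method

In place of (3), we consider the auxiliary problem

$$\min_{v,\xi}\ F(v)+sH(v,\xi)\quad\text{subj. to } v\in D,\quad \xi\in[0,1]^k. \tag{9}$$

To allow an unbounded $D$, fix $v_0\in\Omega$ and a nondecreasing function $\Lambda:[0,\infty)\to[1,\infty)$. We consider objectives that satisfy, for all $r\ge0$,

$$|F(v)-F(v')|\le L\Lambda(r)|v-v'|\quad\text{if } v,v'\in D,\ \ |v-v_0|\le r,\ \ |v'-v_0|\le r. \tag{10}$$

Every d.c. function is Lipschitz on bounded sets, so it satisfies (10) for some $\Lambda$ and $L$. If $D$ is bounded, $\Lambda\equiv1$ serves all objectives, and $L$ is the Lipschitz constant on $D$. For any $D$, the choice $\Lambda(r)=e^r$ serves all polynomial objectives.

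*Theorem 1:* Let Assumption 1 hold and put $k=2(N+n)+1$. There is a nonnegative d.c. function $H$ on $R^{d+k}$, depending only on $\Omega$, $v_0$ and $\Lambda$, such that the following statements hold for every $F$ satisfying Assumption 2 and (10), and for every $s>L$.

1) The optimal value of (9) is $F^*$.

2) A feasible point $(v,\xi)$ of (9) is globally optimal if and only if $v$ is globally optimal for (2) and $H(v,\xi)=0$. Every globally optimal solution of (2) arises in this way.

3) If a feasible point $(v,\xi)$ of (9) has objective value at most $F^*+\delta$, then

$$\operatorname{dist}(v,\Omega)\le\frac{\delta}{s-L},\qquad -\frac{L\delta}{s-L}\le F(v)-F^*\le\delta. \tag{11}$$

*Proof:* We use the standard facts that $C^2$ functions are d.c., that products and finite minima of d.c. functions are d.c., and that a locally d.c. function on a Euclidean space is d.c. (see [5] and [11, Lemma 2.1]).

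*Construction of the Penalty:* For each integer vector $a\in R^d$, apply Proposition 2 with

$$\nu=d,\qquad\gamma=c=1,\qquad\Gamma(u)=a+u,\qquad\eta(u)=\operatorname{dist}(a+u,\Omega).$$

Call the resulting function $H_a$. By (4) and (8), $H_a(v,\xi)\ge\operatorname{dist}(v,a+U)$. On a bounded set, only finitely many $a$ can therefore contribute to $\min_aH_a$. Hence this minimum is d.c.

Choose a $C^\infty$ function $\kappa$ with $\kappa(v)\ge\Lambda(2|v-v_0|)$, and put $H=\kappa\min_aH_a$. Then $H$ is d.c., and Proposition 2 gives

$$H(v,\xi)\ge\Lambda(2|v-v_0|)\operatorname{dist}(v,\Omega), \tag{12a}$$

$$\min_{\xi\in[0,1]^k}H(v,\xi)=0\quad\text{for every } v\in\Omega. \tag{12b}$$

*Exactness of the Penalty:* This step is Clarke's argument [3, Proposition 2.4.3]. Let $v\in D$, and let $v'$ be a nearest point of $\Omega$. Both points lie within $2|v-v_0|$ of $v_0$. By (10) and (12a),

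$$F(v)\ge F(v')-LH(v,\xi)\ge F^*-LH(v,\xi). \tag{13}$$

Thus the objective of (9) is at least $F^*+(s-L)H(v,\xi)$. Together with (12b), this proves 1).

At a point as in 3), we obtain $H(v,\xi)\le\delta/(s-L)$. Then (11) follows from (12a), (13) and $H\ge0$. Taking $\delta=0$ and using the closedness of $\Omega$ proves the necessity in 2). The remaining assertions of 2) follow from 1) and (12b). ■

*Remark 2:* This penalty is built from distances to $\Omega$, which may be as hard to compute as the solution of (2). Some such difficulty is unavoidable for general convex data. For example, let $f=\varepsilon(1-y)$ with the constraint $0\le y\le1$, and let $F=|z|$. Then $F^*=1$ for $\varepsilon>0$, but $F^*=0$ for $\varepsilon=0$. Hence no penalty with property 1) can depend continuously on the data in the uniform norm.

Under additional conditions, distances to $\Omega$ are not needed.

*Theorem 2:* Let Assumption 1 hold, let $D$ be bounded, and let $\Lambda\equiv1$. In each case below, the conclusions of Theorem 1 hold with the stated $k$ and a penalty of the form (8). Given the constants involved and the data-independent maps of Proposition 1, the value and a subgradient of the convex function $H+K|\xi|^2$ at any point are obtained from the stated convex programs.

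1) Suppose that $\operatorname{dist}(v,\Omega)\le c_1[f(v)-w(x)]^\gamma$ on $D$. Then $k=\lfloor2(N+n)/\gamma\rfloor+1$ suffices, with two projections onto $D$ and two lower-level problems.

2) Suppose that the projection $X$ of $\Omega$ onto the $x$-space is convex, and that $P$ is single-valued and $\gamma$-Hölder on $X$. Then $k=\lfloor2N/\gamma\rfloor+1$ suffices, with two projections onto $X$ and two lower-level problems.

3) Suppose that $G$ depends only on $x$, and that the lower level is strongly convex in the sense that $f(x,y)-\mu|y|^2$ is jointly convex for some $\mu>0$. Then $k=2N+1$ suffices, with two programs of the form (14) below.

*Proof:* In each case we give $\Gamma$ and $\eta$ as in Proposition 2 such that $\Omega\subset\Gamma(\{\eta=0\})$. Then (12) holds, and the exactness argument above applies. After an affine change of variable, $U$ may be any cube.

1) Let $U$ be a cube containing $D$, let $\Gamma$ be the projection onto $D$, and put $\eta=c_1[(f-w)\circ\Gamma]^\gamma$. The map $\Gamma$ is Lipschitz, and $f-w$ is Lipschitz on $D$. Thus both $\Gamma$ and $\eta$ are $\gamma$-Hölder on $U$. For $v\in\Omega$ we have $\Gamma(v)=v$ and $\eta(v)=0$.

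2) Let $U$ be a cube containing $X$. Put $\eta=0$ and $\Gamma(u)=(x,P(x))$, where $x$ is the projection of $u$ onto $X$. Then $\Gamma$ is $\gamma$-Hölder and $\Gamma(U)=\Omega$.

3) Put $\eta=0$ and, for $u\in R^N$,

$$\Gamma(u)=\arg\min_{(x,y)\in D}\ f(x,y)+\tfrac12|x-u|^2. \tag{14}$$

The objective is strongly convex, and $u$ enters it linearly up to a constant. Hence $\Gamma$ is single-valued and Lipschitz. Since $G$ does not involve $y$, we have $\Gamma(u)\in\Omega$.

Conversely, let $(\bar x,\bar z)\in\Omega$ and $b\in\partial w(\bar x)$. Then $f(x,y)\ge f(\bar x,\bar z)+\langle b,x-\bar x\rangle$ on $D$, which gives $\Gamma(\bar x+b)=(\bar x,\bar z)$. The points $\bar x+b$ form a bounded set, since $w$ is finite and convex. Take a cube $U$ containing them, and $\gamma=1$.

In all cases, (4) uses $\Gamma$ and $\eta$ at two points only. The same values give the gradients. Indeed, $\nabla\psi_\beta$ vanishes wherever $\psi_\beta$ is 0 or 1. Thus $\nabla Th=[h(u)-h(u')]\nabla\psi_\alpha$ if the chain at $\xi$ ends with $\alpha$, and $\nabla Th=0$ if the chain is empty or infinite. ■

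*Remark 3:* Case 1) covers every bounded problem satisfying Assumption 1 with semialgebraic $f,g,G$, in particular with polynomial ones. Indeed, $f-w$ and $\operatorname{dist}(\cdot,\Omega)$ are then continuous semialgebraic functions with the same zeros on the compact set $D$. The required bound is the Łojasiewicz inequality [2, Corollary 2.6.7].

## V. Global Optimization of the Auxiliary Problem

Write $H=A-B$ and $F=F_1-F_2$ with finite convex functions. In Theorem 2 we may take $B=K|\xi|^2$. Consider the problem

$$\min_{v,\xi,t}\ t-F_2(v)-sB(v,\xi) \tag{15a}$$

$$\text{subj. to } F_1(v)+sA(v,\xi)-t\le0 \tag{15b}$$

$$G(v)\le0,\quad g(v)\le0,\quad \xi\in[0,1]^k. \tag{15c}$$

This is a concave program. Minimization in $t$ makes (15b) an equality and recovers (9). The objective is finite and concave on the whole space, as required by the outer approximation method used in [12]. For bounded $D$, we obtain the following procedure, in which the penalty factor is never updated.

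*Main Algorithm:*

Step 1) Choose $s>L$ and a tolerance $\delta>0$.

Step 2) Find a feasible point $(v,\xi,t)$ of (15) whose objective value is within $\delta$ of the global minimum.

Step 3) Return $v$. It satisfies (11).

The cost of Step 2 grows quickly with $k$, so it is natural to ask whether fewer auxiliary variables would suffice. We allow the competing penalties to have unbounded auxiliary variables and additional convex constraints.

A *d.c. penalty with $k$ auxiliary variables* is a pair $(C,H)$, where $C\subset D\times R^k$ is closed and convex and $H$ is d.c. on $R^{d+k}$. We require that $H\ge0$ on $C$, and that each $v\in\Omega$ has some $\xi$ with $(v,\xi)\in C$ and $H(v,\xi)=0$. The pair *fails* for $(F,s)$ if $\inf_C(F+sH)<F^*$. In that event, no global minimizer of the penalized problem has its component $v$ in $\Omega$.

*Theorem 3:* Let $N,n\ge1$. In each of the following settings there are data $f,g,G$ satisfying Assumption 1, with $D$ bounded and $G$ depending only on $x$, for which the conclusion below holds.

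1) The functions $f,g,G$ are of class $C^\infty$, and $\nu=N+n$.

2) The function $f(x,y)-|y|^2$ is convex, $P$ is single-valued and 1-Lipschitz on $\{G\le0\}$, and $\nu=N$.

For every d.c. penalty with $k\le2\nu$ auxiliary variables, there is one bounded, 1-Lipschitz, d.c. objective $F$ for which it fails at every $s>0$. Moreover, for each $s>0$, it fails for some convex objective $F(v)=|v-\bar v|$ with $\bar v\in D$.

*Proof:* See Appendix. ■

Thus $2(N+n)+1$ is the least possible number in Theorem 1. Likewise, $2N+1$ is the least possible number in case 3) of Theorem 2, and in case 2) with $\gamma=1$.

## VI. Numerical Example

We take the feasible set of the example in [12] with a different objective:

$$\begin{aligned}&\min_{x,z}\ 2|x-8|+|z-11|\\&\text{subj. to } 0\le z\le4x,\quad z\in\arg\min_y\{(x+y-20)^4\mid 4x+y\le50\}.\end{aligned}\tag{16}$$

Here $\Omega$ is the graph of $P(x)=\min\{20-x,\,50-4x\}$ over $[4,12.5]$. The unique solution is $(8,12)$, with $F^*=1$, and we may take $L=\sqrt5$.

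First consider (3). For $x>10$ its objective exceeds 4. For $x\le10$ we have $w(x)=0$. With $\tau=20-x-z$, the objective is then at least $|x-8|+|1-\tau|+s\tau^4$, with equality at $x=8$. For $s\ge1/4$, the solution of (3) is therefore $(8,\,12-(4s)^{-1/3})$, which is never feasible for (16).

Next apply case 2) of Theorem 2 with $\nu=\gamma=1$ and $k=3$. Condition (5) holds for $p=64$ and $q=4$. Take $x=4+8.5u$, $\Gamma(u)=(x,P(x))$ and $c=36$. Assign the base-64 digit $16a_1+4a_2+a_3$, where $a_i\in\{0,1,2,3\}$, to the cell with lower corner $(a_1,a_2,a_3)/4$.

The solution corresponds to $u=8/17$, whose base-64 expansion has period $(30,7,33,56)$. The associated cubes $Q_\alpha$ shrink to $\xi^*=(43,111,87)/130$. By Theorem 2, $(8,12,\xi^*)$ is the unique solution of (9) for every $s>\sqrt5$. Table I lists the values given by these formulas.

**TABLE I. Solutions of the Penalized Problems**

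| Problem | $s$ | $(x,z)$ | $F$ |
|---|---|---|---|
| (3) | $2$ | $(8,\ 11.5)$ | $0.5$ |
| (3) | $2\cdot10^3$ | $(8,\ 11.95)$ | $0.95$ |
| (3) | $2\cdot10^6$ | $(8,\ 11.995)$ | $0.995$ |
| (9) | $3$ | $(8,\ 12)$ | $1$ |
| True values | | $(8,\ 12)$ | $1$ |

## VII. Summary and Conclusions

Under the assumptions of [12], the sequence of concave programs used there can be replaced by one concave program with an exact penalty factor. The price is $2(N+n)+1$ auxiliary variables in general, and $2N+1$ for the strongly convex class of Theorem 2. Both numbers are optimal for d.c. penalties that do not depend on the upper-level objective.

The general penalty is defined through distances to the feasible set, whereas those of Theorem 2 are evaluated by convex programming. The results concern global solutions only, and no gain in computing time is claimed. We have not determined whether the numbers in Theorem 2 for $\gamma<1$ can be reduced while keeping the evaluation equally simple.

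## Appendix: Proof of Theorem 3

We need the following form of Ferry's lemma [4], and include a proof.

*Lemma:* Let $E\subset R^{2\nu}$ be compact, and let $\Phi:E\to R^\nu$ satisfy $|\Phi(e)-\Phi(e')|\le c|e-e'|^2$. Then $\Phi(E)$ has measure zero.

*Proof:* Fix a positive integer $\ell$, and consider the cubes of a grid of side $\sigma\le1$ that meet $E$. Their total volume is bounded independently of $\sigma$. Call such a cube full if all its $\ell^{2\nu}$ subcubes of side $\sigma/\ell$ meet $E$.

Each cube that is not full contains a subcube lying outside $E$ and within $\sqrt{2\nu}\,\sigma$ of $E$. Since $E$ is compact, the total volume of the cubes that are not full tends to zero with $\sigma$. The part of $E$ in each of them has an image of diameter $O(\sigma^2)$, hence of measure $O(\sigma^{2\nu})$. Their total contribution thus tends to zero.

In a full cube, any two points of $E$ are joined by a chain in $E$ with at most $\ell$ steps of length $O(\sigma/\ell)$. The image therefore has diameter $O(\sigma^2/\ell)$. All full cubes together contribute $O(\ell^{-\nu})$, with a constant independent of $\sigma$ and $\ell$. Let $\sigma\to0$ and then $\ell\to\infty$. ■

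By adding variables fixed at zero, we may assume $k=2\nu$. Let $X$ be the closed unit ball of $R^N$. Let $\mathcal P$ be the space of continuous maps $X\to R^n$ in setting 1), and of 1-Lipschitz maps in setting 2). It is complete in the uniform metric. Denote the graph of $\chi\in\mathcal P$ by $\Omega_\chi$.

Let $W\subset X$ be a closed ball with rational center and positive rational radius, and let $\ell$ be a positive integer. Define $\mathcal E(W,\ell)$ as the set of $\chi\in\mathcal P$ for which there is a compact set $Z$ of pairs $(\zeta,b)\in R^{d+k}\times R^{d+k}$, with $\zeta=(v,\xi)$, such that:

- $|\xi|\le\ell$ and $|b|\le\ell$ on $Z$;
- the components $v$ form exactly the graph of $\chi$ over $W$;
- any two elements of $Z$ satisfy, for $0\le\tau\le1$,

$$\operatorname{dist}((1-\tau)v+\tau v',\Omega_\chi)\le\tau(1-\tau)\langle b-b',\zeta-\zeta'\rangle. \tag{A1}$$

Each $\mathcal E(W,\ell)$ is closed. Indeed, if its members $\chi_j$ converge uniformly to $\chi$, a subsequence of the corresponding sets $Z_j$ converges in the Hausdorff metric, and all three conditions pass to the limit.

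*The Sets $\mathcal E(W,\ell)$ Have Empty Interior:* Suppose that one of them has an interior point $\chi_0$. We may assume that $\chi_0$ has a constant value $y_0$ on a small closed ball $W_0\subset W$, with center $x_0$ and radius $r$. To achieve this, compose $\chi_0$ with the 1-Lipschitz map

$$x\mapsto x_0+(1-r/|x-x_0|)_+(x-x_0),\qquad x_0\mapsto x_0,$$

which maps $X$ into itself and moves points by at most $r$. Choose $\varepsilon>0$ so that all members of $\mathcal P$ within $2\varepsilon$ of $\chi_0$ belong to $\mathcal E(W,\ell)$.

Let $W_1$ be the closed ball with center $x_0$ and radius $r/2$, and fix a unit vector $e\in R^n$. Put

$$V=W_1\times\{y\mid|y-y_0-\varepsilon e|\le\varepsilon/10\}\ \text{ in setting 1)},\qquad V=W_1\times\{y_0\}\ \text{ in setting 2)}.$$

In either setting, $V$ has positive measure in an affine space of dimension $\nu$.

Given $\delta>0$, choose a finite $\delta$-dense set of points $(x_i,y_i)$ in $V$ with distinct $x_i$. Take $0<\sigma\le\min\{\delta,\varepsilon/10\}$ so small that the balls $|x-x_i|\le\sigma$ are disjoint and lie in the interior of $W_0$. Put $a_i=y_i-y_0$ in setting 1), and $a_i=\sigma e$ in setting 2). Define

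$$\chi(x)=\chi_0(x)+\sum_i(1-|x-x_i|/\sigma)_+\,a_i.$$

This map is within $2\varepsilon$ of $\chi_0$, and it is 1-Lipschitz in setting 2). Hence $\chi\in\mathcal E(W,\ell)$. For each peak $v_i=(x_i,y_0+a_i)$, select an element $(\zeta_i,b_i)$ of its set $Z$ with component $v_i$.

Put $\hat e=(0,e)$ and $\beta(a)=|a|/2+\langle a,\hat e\rangle$. The function $\beta$ is positively homogeneous and $3/2$-Lipschitz. In both settings,

$$\langle a_i,e\rangle\ge\tfrac12\sqrt{\sigma^2+|a_i|^2}.$$

Consequently $\beta(v-v_i)\le0$ for all $v\in\Omega_\chi$ with $|v-v_i|\le\sigma$. Comparison with a nearest point of $\Omega_\chi$ gives

$$\beta(v-v_i)\le\tfrac32\operatorname{dist}(v,\Omega_\chi)\quad\text{whenever } |v-v_i|\le\sigma/2.$$

Order any two peaks so that $\langle v_j-v_i,\hat e\rangle\ge0$. Insert $v=v_i+\tau(v_j-v_i)$, use (A1), divide by $\tau$, and let $\tau\to0$. We obtain

$$|v_i-v_j|\le3\langle b_i-b_j,\zeta_i-\zeta_j\rangle. \tag{A2}$$

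Now let $\delta\to0$. A subsequence of the finite sets $\{(\zeta_i,b_i)\}$ converges in the Hausdorff metric to a compact set $Z_\infty$. Its components $v$ fill $V$, and any two of its elements satisfy (A2).

Write $b=(b^v,b^\xi)$, and let $\Delta$ denote the difference between two elements. Cover $Z_\infty$ by finitely many compact subsets on which $|\Delta b^v|\le1/6$. On each of them, (A2) gives

$$|\Delta v|\le6\langle\Delta b^\xi,\Delta\xi\rangle\le\tfrac32|\Delta(\xi+b^\xi)|^2.$$

Thus on each subset, $v$ is a function of Minty's variable $\xi+b^\xi\in R^{2\nu}$, and this function satisfies the hypothesis of the Lemma. It follows that $V$ has $\nu$-dimensional measure zero, a contradiction.

By Baire's theorem, we can now fix $\chi\in\mathcal P$ outside all the sets $\mathcal E(W,\ell)$.

*Construction of the Data:* Put $G=|x|^2-1$ and $g=|y|^2-R_0^2$, where $R_0>\max_X|\chi|$. We construct $f$ so that $\Omega=\Omega_\chi$.

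In setting 1), extend $\chi$ to $R^N$ by composing it with the projection onto $X$. Mollification gives $C^\infty$ maps $\chi_j$ with bounded second derivatives and $|\chi_j-\chi|\le1/j$. Let $\omega(t)=\int_0^te^{-1/\tau}d\tau$ for $t>0$, and $\omega(t)=0$ for $t\le0$. The function $y\mapsto\omega(|y|-1/j)$ is $C^\infty$, convex and 1-Lipschitz. Therefore

$$f_j(x,y)=\omega(|y-\chi_j(x)|-1/j)$$

is $C^\infty$, and $f_j+M_j|x|^2$ is convex for some $M_j>0$. Choose $c_j>0$ so small that $\sum c_jM_j\le1$ and that $c_jf_j$ has $C^j$ norm at most $2^{-j}$ on the ball of radius $j$. Then

$$f=|x|^2+\sum_jc_jf_j$$

is convex and $C^\infty$. The sum is nonnegative and vanishes exactly when $y=\chi(x)$.

In setting 2), put

$$f(x,y)=|x|^2+\max_{x'\in X}\big\{|y-\chi(x')|^2-|x-x'|^2\big\}.$$

Then $f-|y|^2$ is a maximum of affine functions, so it is convex. For $x\in X$, the choice $x'=x$ gives $f(x,y)\ge|x|^2+|y-\chi(x)|^2$. Since $\chi$ is 1-Lipschitz, $f(x,\chi(x))=|x|^2$.

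In both settings, Assumption 1 holds, $D$ is bounded, and $P(x)=\{\chi(x)\}$ on $X$.

*Absence of a Linear Error Bound:* Let $(C,H)$ be a d.c. penalty with $k$ auxiliary variables. We claim that no positive multiple of $H$ majorizes $\operatorname{dist}(v,\Omega)$ on $C$. Otherwise, after rescaling, $H\ge\operatorname{dist}(v,\Omega)$ on $C$. Write $H=A-B$ with $A,B$ finite and convex.

Let $\zeta,\zeta'\in C$ be zeros of $H$, and take $b\in\partial B(\zeta)$ and $b'\in\partial B(\zeta')$. The point $\zeta_\tau=(1-\tau)\zeta+\tau\zeta'$ lies in $C$. The convexity of $A$ and the subgradient inequalities for $B$ give

$$H(\zeta_\tau)\le(1-\tau)[B(\zeta)-B(\zeta_\tau)]+\tau[B(\zeta')-B(\zeta_\tau)]\le\tau(1-\tau)\langle b-b',\zeta-\zeta'\rangle.$$

Hence (A1) holds on each of the compact sets

$$Z_\ell=\{(\zeta,b)\mid \zeta\in C,\ H(\zeta)=0,\ b\in\partial B(\zeta),\ |\xi|\le\ell,\ |b|\le\ell\}.$$

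Their components $v$ lie in $\Omega_\chi$, and their projections onto the $x$-space cover $X$. By Baire's theorem, one projection contains a rational ball $W$. Restricting that $Z_\ell$ to $x\in W$ shows that $\chi\in\mathcal E(W,\ell)$, contrary to the choice of $\chi$.

*Failure of Exactness:* By the claim, for each $j\ge1$ there is $(\bar v_j,\xi_j)\in C$ with

$$H(\bar v_j,\xi_j)<4^{-j}d_j,\qquad d_j=\operatorname{dist}(\bar v_j,\Omega)>0.$$

The convex objective $|v-\bar v_j|$ has $F^*=d_j$, so the penalty fails for it whenever $s\le4^j$. Finally, put

$$F(v)=-\sum_{j\ge1}2^{-j}(d_j-|v-\bar v_j|)_+=\sum_{j\ge1}2^{-j}|v-\bar v_j|-\sum_{j\ge1}2^{-j}\max\{d_j,|v-\bar v_j|\}.$$

The series converge because $D$ is bounded. This function is bounded, 1-Lipschitz and d.c., and it vanishes on $\Omega$. For any $s>0$ and any $j$ with $2^j>s$,

$$F(\bar v_j)+sH(\bar v_j,\xi_j)<(-2^{-j}+s4^{-j})d_j<0=F^*.$$

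Thus the penalty fails for this $F$ at every $s$. ■
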